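# Polylogarithmic Error Accumulation in Dense Planar Formations under Sensing Range Constraints via Two Bearing References per Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how bearing errors accumulate when each follower locates itself from exactly two earlier agents. We consider $n$ separated agents filling a square, two leaders within range of each other, and a sensing range that is a sufficiently large constant multiple of the covering radius. For large $n$, we choose the references offline so that, in the linearized model with independent errors, the variance at every agent is amplified by at most $(\log n)^{O(1)}$, modulo one common translation and scaling. Every eigenvalue of the follower block of the bearing Laplacian is within a polylogarithmic factor of its value for the full sensing graph. In the same setting, the amplification is $\Omega(\log n)$ even when all links are used, and $\Omega(n^{3/2})$ whenever the two references of every follower are linked to each other.

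## 1 Introduction

Robot teams without satellite positioning must locate themselves from measurements of nearby agents. Bearing rigidity describes when directions alone are enough [2]. Saharsh and Jagtap [1] use a particularly economical scheme. The agents are ordered starting from the leaders, and each follower steers to the intersection of two lines through two earlier agents, called its references. It only has to keep these references in range and avoid collinearity with them. With two leaders, the resulting graph has $2n-3$ links, the fewest possible for planar rigidity.

Such a graph contains no redundant measurement, and each follower inherits the errors of its references. This accumulation is a recognized obstacle to scaling sequential localization [3]. The guarantees in [4], [5] apply to a given ordering and can deteriorate exponentially with its depth. In contrast, global least squares on a dense planar network of relative position measurements has only logarithmic variance growth [6]. This raises a question: is large error accumulation inherent in using two references, or can it be prevented by choosing them well?

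We show that it can be prevented in large, dense formations in a square (Assumption 1). Theorem 2 gives an assignment with short links and a uniform angle margin whose error amplification, at every agent and modulo translation and scaling, is polylogarithmic in $n$. Section 5 derives bounds for random errors, for small finite errors, and for the whole spectrum, and proves the lower bounds. The idea is that small groups of followers can perform linear operations on the errors of earlier agents. A multiscale error-correcting filter can therefore be built into the choice of references, while each follower still only intersects two lines.

## 2 Problem Formulation

*Notations.* The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_1,e_2$, and $v^\perp$ is $v$ rotated by $\pi/2$. The $k$th smallest eigenvalue is $\mu_k(\cdot)$. Positive constants $c,C$ and implied constants depend at most on the parameters $\rho,\lambda$ below. Exponents written $O(1)$ are absolute.

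### 2.1 System Description

We consider agents with nominal positions $p_1,\dots,p_n$ in $Q=[0,L]^2$, a common orientation frame, and sensing range $\lambda$. Agents $1$ and $2$ are the leaders.

**Assumption 1.** Distinct agents are at least $1$ apart, and every point of $Q$ is within $\rho$ of an agent. Moreover, $|p_1-p_2|\le\lambda$ and $\lambda\ge C_0\rho$, where $C_0$ is a sufficiently large absolute constant.

Thus $n$ is comparable to $L^2$. No lattice structure is assumed, and the leaders may be anywhere in $Q$.

### 2.2 Graph-based Communication Framework

The sensing graph $\mathcal G$ links agents at distance at most $\lambda$. Its degrees are bounded. Let $g_{ij}=(p_j-p_i)/|p_j-p_i|$. For a displacement $q\in\mathbb R^{2n}$, define the *residual*
$$r_{ij}(q)=(g_{ij}^\perp)^\top(q_j-q_i).$$
The bearing Laplacian of a subgraph $\mathcal H$ is given by
$$q^\top\mathcal B_{\mathcal H}\,q=\sum_{\{i,j\}\in\mathcal H}r_{ij}(q)^2 .$$
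All residuals vanish when $q_i=T(p_i)$ for some $T$ in
$$\mathcal T=\{y\mapsto a+ty:\ a\in\mathbb R^2,\ t\in\mathbb R\}.$$
We call the elements of $\mathcal T$ *motions*. They are the infinitesimal translations and scalings.

### 2.3 Problem Formulation

**Definition 1 (Reference assignment).** A reference assignment orders the agents, leaders first, and gives each follower $i$ two earlier neighbors in $\mathcal G$ with non-parallel bearings. The angle between these bearings is $\nu_i$. The graph $\hat{\mathcal G}$ consists of these links and the link $\{1,2\}$. We write $E(q)=q^\top\mathcal B_{\hat{\mathcal G}}\,q$.

**Definition 2 (Amplification).** The amplification $M(\mathcal H)$ is the infimum of the numbers $M$ for which some linear map $q\mapsto T^q\in\mathcal T$ satisfies
$$|q_i-T^q(p_i)|^2\le M\,q^\top\mathcal B_{\mathcal H}\,q\qquad\text{for all }i\text{ and }q.\tag{1}$$

The amplification does not depend on the unit of length. Discarding $T^q$ separates errors in shape from the error in overall scale, which two adjacent leaders cannot fix accurately.

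**Problem 1.** Under Assumption 1 and for large $n$, find a reference assignment with $\sin\nu_i\ge c$ for every follower and $M(\hat{\mathcal G})\le(\log n)^{O(1)}$.

**Remark 1.** The existence of an assignment is deduced from rigidity in [1, Lemma 2]. That argument builds minimally rigid graphs by vertex additions alone, which is not always possible, as $K_{3,3}$ shows. We do not use it.

## 3 Subproblem Formulation

We reduce Problem 1 to the design of a noisy linear circuit on a grid. For $T(y)=a+ty$, put
$$|T|_x^2=|T(x)|^2+t^2,\qquad\text{so that}\qquad |T|_y\le(1+|x-y|)\,|T|_x .$$
The same symbol denotes the induced operator norm. An *affine combination* of motions is a sum $\sum A_vT_v$, where the $A_v$ are linear maps of $\mathcal T$ with $\sum A_v=I$.

**Definition 3 (Circuit).** A circuit on the *sites* $\{0,\dots,N-1\}^2$ is a finite sequence of *registers* $v$, each with a site $x_v$ and a value $T_v\in\mathcal T$. The first register, the *root*, has an arbitrary value. Every other register satisfies
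$$T_v=\sum_{u\text{ earlier}}A_{vu}T_u+\xi_v,\qquad\sum_uA_{vu}=I,\tag{2}$$
where $\xi_v$ is its noise. We put $|\xi|^2=\sum_v|\xi_v|_{x_v}^2$. The *complexity* is the largest of the number of registers at a site, the distances $|x_u-x_v|$ with $A_{vu}\ne0$, and the norms $|A_{vu}|_{x_v}$.

**Subproblem 1.** For every large integer $m$, every $8\le N\le2^{m/2}$ and every root site, construct a circuit of complexity $m^{O(1)}$ with a register at each site. Find also an affine combination $T_*$ of its registers such that, for all values of the root and the noise,
$$\max_v|T_v-T_*|_{x_v}\le m^{O(1)}|\xi|.\tag{3}$$

We represent registers by agents as follows. A *pair* at $x\in\mathbb Z^2$ consists of two linked agents $u,u'$ near the ideal positions $x$ and $x+e_1$. Its *value* is the motion $T$ with
$$T(p_u)=q_u,\qquad g_{uu'}^\top T(p_{u'})=g_{uu'}^\top q_{u'} .$$
Then $|q_{u'}-T(p_{u'})|=|r_{uu'}(q)|$. A *gadget* at $x$ starts from input pairs at lattice points within distance $1$ of $x$. It adds followers with prescribed ideal positions and references, the last two of which form its output pair at $x$.

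**Lemma 1 (Gadgets).** There are absolute constants $\eta\in(0,1/10)$ and $C_1$, and a finite list of gadgets up to translation, with the following properties. Each gadget has at most $17$ followers, whose ideal positions are within $C_1$ of $x$. Suppose all agents involved are within $\eta$ of their ideal positions. Then $\sin\nu_i\ge1/C_1$, and the output is an affine combination of the inputs plus an error. The $|\cdot|_x$-norm of the error is at most $C_1$ times the Euclidean norm of the residuals of the gadget and its input pairs. For every position of the inputs, the list contains:

(a) a *copy* gadget with one input;

(b) for any $D^0,F^0$ of norm at most $16$, a gadget with three inputs whose affine combination is
$$T_0+D(T_1-T_0)+F(T_2-T_0),\qquad|D-D^0|_x,\ |F-F^0|_x\le\tfrac1{128}.$$

*Proof.* Given a pair $(w,w')$, a pair $(u,u')$ in another row is obtained by letting $u$ reference $w,w'$ and letting $u'$ reference $u,w$. Doing this twice, through $x+2e_2$, gives (a).

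For (b), consider a functional $\alpha(T)=\zeta^\top a+\beta t$ with $\zeta\ne0$. It equals $\zeta^\top T(y)$ for every $y$ on the line $\mathsf L(\alpha)=\{y:\zeta^\top y=\beta\}$. A link along this line with zero residual gives its two endpoints the same value of $\zeta^\top q$.

Take a basis $\psi_1,\psi_2,\psi_3$ of functionals whose lines are the two diagonals through $x$ and the vertical line through $x+e_1$. Given $A_0+A_1+A_2=I$, put $\alpha_{ki}=\psi_k\circ A_i$. The functionals $\alpha_{k0},\alpha_{k1}$ are free parameters. Hence, for a dense set of $(A_1,A_2)$, the points
$$s_k=\mathsf L(\alpha_{k0})\cap\mathsf L(\alpha_{k1}),\qquad s_k'=\mathsf L(\alpha_{k0}+\alpha_{k1})\cap\mathsf L(\alpha_{k2})$$
are well defined, $s'_k\notin\{s_k,x,x+e_1\}$, and no $\mathsf L(\alpha_{ki})$ is horizontal. Note that $s_k\in\mathsf L(\alpha_{k0}+\alpha_{k1})$ and $s_k'\in\mathsf L(\psi_k)$. Choose $w_{ki}\in\mathsf L(\alpha_{ki})$ different from $s_k,s_k'$ and outside the row of input $i$. Assign references as follows:

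- $w_{ki}$ references input pair $i$;
- $s_k$ references $w_{k0},w_{k1}$;
- $s_k'$ references $s_k,w_{k2}$;
- $u$, at $x$, references $s_1',s_2'$;
- $u'$, at $x+e_1$, references $u,s_3'$.

All reference bearings are non-parallel. If the residuals vanish, then $w_{ki}$ has displacement $T_i(w_{ki})$. Following the links shows that the output $T$ satisfies $\psi_k(T)=\sum_i\alpha_{ki}(T_i)$ for each $k$. Thus $T=\sum_iA_iT_i$.

Choose finitely many such gadgets whose coefficients approximate every $(D^0,F^0)$ within $1/256$. The displacements solve a block triangular system that depends continuously on the positions. A small $\eta$ and a large $C_1$ therefore give all the stated bounds. Finally, for any placement, a single motion solves this system with zero residuals. So the coefficients sum to $I$ exactly. ∎

A *wire* is a succession of copy gadgets. Its coefficient is exactly $I$. The other gadgets have inexact coefficients, which the next lemma corrects.

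**Lemma 2 (Precision).** Let two wires carry values $U,U'$ through consecutive lattice points $y_1,\dots,y_{m+1}$ of a column, and let $|A|_{y_1}\le m^{O(1)}$. One can choose a gadget at each $y_i$, with output $S_i$, so that
$$|S_1-U-A(U'-U)|_{y_1}\le m^{O(1)}\big(r+4^{-m}|U'-U|_{y_1}\big),$$
$$|S_i-U|_{y_1}\le m^{O(1)}\big(r+|U'-U|_{y_1}\big).$$
Here $r$ is the norm of the residuals on the links involved. The agents of all pairs may be fixed in advance. The gadgets are then chosen one at a time, and their remaining agents may be placed anywhere within $\eta$ of the ideal positions.

*Proof.* Let $S_{m+1}$ copy $U$. Up to the errors of Lemma 1, let
$$S_i=U+D_i(U'-U)+F_i(S_{i+1}-U).$$
Choose the gadgets in the order $i=1,\dots,m$. Put $X_1=A$ and $X_{i+1}=F_i^{-1}(X_i-D_i)$, using the coefficients actually obtained. Operator norms at adjacent points differ by a factor of at most $4$.

If $|X_i|_{y_i}>1$, request $(D^0,F^0)=(0,16I)$. Then $|X_{i+1}|_{y_{i+1}}\le\frac12|X_i|_{y_i}$. Otherwise request $(X_i,I/16)$, which gives $|X_{i+1}|_{y_{i+1}}\le4/7$. So only the first $O(\log m)$ steps are of the first kind.

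As a map from $|\cdot|_{y_{i+1}}$ to $|\cdot|_{y_i}$, the operator $F_i$ has norm at most $33$ in a step of the first kind, and at most $1/4$ otherwise. Hence $F_i\cdots F_j$ has norm at most $m^{O(1)}4^{-(j-i+1)}$. With zero residuals,
$$S_i=U+(X_i-F_i\cdots F_mX_{m+1})(U'-U).$$
Each gadget error enters with a factor $m^{O(1)}$. Both bounds follow. ∎

**Theorem 1.** Under Assumption 1 and for large $n$, a solution of Subproblem 1 yields a solution of Problem 1.

*Proof.* Put $m=\lceil2\log_2n\rceil$.

*Step 1: two inputs.* A combination of $k$ inputs in (2) is the average of the $k$ motions $T_{u_1}+kA_{vu_i}(T_{u_i}-T_{u_1})$. Compute these motions and their running averages in new registers at $x_v$. Every rule now has the form
$$T_v=T_u+A(T_{u'}-T_u)+\xi_v.\tag{4}$$
Each old noise is a combination of its own $m^{O(1)}$ new noises, with coefficients at most $1$. Each new register is computed from old ones with gain $m^{O(1)}$. Thus (3) still holds for all registers. Let the integer $s=m^{O(1)}$ bound the complexity for all $N$ and all root sites.

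*Step 2: layout.* Change the unit of length to $C'\rho$, where the absolute constant $C'$ is fixed in Step 3. Let $Q^\circ$ be the lattice points of $Q$ at distance at least $C_1+2$ from its boundary. Put
$$\chi=s(4s+7)^2,\qquad\ell=\chi(m+2).$$
Tile as large a square in $Q^\circ$ as possible by $N\times N$ cells of side $\ell$. For large $n$, we have $8\le N\le2^{m/2}$. Identify cells with sites, and identify motions in the two coordinate systems through this dilation. Take the circuit rooted at the cell nearest to the leaders' midpoint.

Color the registers greedily with colors $0,\dots,\chi-1$, so that distinct registers within sup-distance $2s+3$ get different colors. A register $v$ of color $k$ gets the *port* $y_v$, at offset $k(m+2)(e_1+e_2)$ from the corner of its cell.

From the pair at $y_v$, run a wire along its row for distance $(s+1)\ell$ in both directions, staying in the tiled square. For each of the two inputs of $v$, take the value from that input's row wire where it meets the column of $y_v$. Carry it along this column through $y_v,y_v+e_2,\dots,y_v+me_2$. At these points, implement (4) by Lemma 2, with output at $y_v$. The lemma applies because the site norm at $x_v$ and the lattice norms within $(s+2)\ell$ of $y_v$ agree up to a factor $m^{O(1)}$.

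If two registers had overlapping row wires, or overlapping column wires, they would have the same color and be within sup-distance $2s+3$. So this does not happen.

To start the construction, choose a point of $Q^\circ$ within an absolute distance of the leaders' midpoint. Choose it at distance at least $1$ from the leaders' line and at vertical distance at least $1$ from leader $1$. Form a pair $(u,u')$ there, with $u$ referencing the leaders and $u'$ referencing $u$ and leader $1$. Join this pair to the root port by a shortest wire.

Finally, enlarge the border cells to cover $Q^\circ$. In each cell, copy one port to all lattice points along a spanning tree.

*Step 3: agents.* Each lattice point carries an absolutely bounded number of gadgets. Hence, whichever gadgets are chosen, every unit disk contains at most $C_2$ ideal positions, with $C_2$ absolute. Choose $C'$ so that every disk of radius $\eta$ in $Q$ contains more than $C_2+2$ agents. Distinct followers can then be assigned greedily within $\eta$ of the ideal positions. Assign all pairs first, and then the other followers in the order required by Lemma 2.

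Each unused agent references a pair within an absolute distance, whose row is at vertical distance at least $1$ from it. Order the followers by dependence. All angles satisfy $\sin\nu_i\ge c$. All links have length at most $\lambda/2$ plus an absolute constant, which is at most $\lambda$ when $C_0$ is large.

*Step 4: estimate.* Fix $q$, let $T_v$ be the value of the pair at $y_v$, and define $\xi_v$ by (4). Then $T_*$ is linear in $q$. Put $\Delta=\max_v|T_v-T_*|_{x_v}$. There are at most $2^mm^{O(1)}$ registers, and each link is involved in the computation of $m^{O(1)}$ of them. Lemmas 1 and 2 and inequality (3) give
$$\Delta\le m^{O(1)}|\xi|\le m^{O(1)}\big(E(q)^{1/2}+2^{m/2}4^{-m}\Delta\big).$$
For large $n$, the last term is absorbed, so $\Delta\le m^{O(1)}E(q)^{1/2}$.

Every other pair is within $m^{O(1)}$ copy steps of a port or is covered by Lemma 2. It therefore satisfies the same bound in its local norm. Put $h_i=q_i-T_*(p_i)$, which has the same residuals as $q$. Whenever agent $i$ has links to $j,k$ at an angle whose sine is at least $c$,
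$$|h_i|\le C\big(|h_j|+|h_k|+|r_{ij}(q)|+|r_{ik}(q)|\big).$$
Every follower is reached from pairs in boundedly many such steps. So is leader $1$, through $u,u'$, and then leader $2$, through leader $1$ and $u$. This proves (1) with $M=m^{O(1)}$. ∎

## 4 Multiscale Error Correction and Reference Assignment

This section solves Subproblem 1. All constants in the circuit construction are absolute, and $m$ is large.

By (2), the difference $T_v-T_*$ is a linear function of $\xi$ alone. Its operator norm is at most its Hilbert–Schmidt norm. We may therefore set the root to zero, take each $\xi_v$ to be an independent standard Gaussian for $|\cdot|_{x_v}$, and bound
$$\|T_v-T_*\|_{x_v}:=\big(\mathbb E|T_v-T_*|_{x_v}^2\big)^{1/2}.$$

A circuit can also store real numbers. Let $\varphi$ be a linear function of earlier registers that vanishes when they are all equal. Choose an earlier register $w'$ at the same site $x$, called the *carrier*, and set
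$$T_w=T_{w'}+\varphi e_1+\xi_w,$$
where $e_1$ is the unit translation. The *number* $z_w=e_1^\top(T_w-T_{w'})(x)$ equals $\varphi$ plus an independent standard Gaussian. Any linear combination of earlier numbers is an admissible $\varphi$. Moreover,
$$\|T_w-T_{w'}\|_x\le(\mathbb Ez_w^2)^{1/2}+2.\tag{5}$$

### 4.1 Broadcast of a Number

Copying a number over distance $\ell$ adds variance of order $\ell$. We reduce this by spreading the number around a ring and quickly damping every non-constant fluctuation.

**Lemma 3 (Broadcast).** Fix a constant integer $K\ge1$. Let $z$ be a number at $(x_0,y_0)$, and let $\ell\le N$ be a positive integer. Let $\mathcal I\ni x_0$ be an interval of columns with length between $\ell$ and $K\ell$. Given carriers, one can add numbers in $\mathcal I\times[y_0,y_0+K\ell]$, with complexity $m^{O(1)}$, such that:

(a) each reads only $z$ or added numbers in its own or the preceding row;

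(b) each equals $z$ or $0$, plus an error of variance $m^{O(1)}$ depending only on the added noises;

(c) every site of $\mathcal I\times[y_0+\ell,y_0+K\ell]$ holds one of the first kind, called a *copy* of $z$.

*Proof.* *Dynamics.* On a ring $\mathbb Z/R$, with $R$ odd and $2R\le2^m$, take fields $f_0,\dots,f_m$. Put $\partial f(i)=\frac12(f(i+1)-f(i-1))$ and
$$(\Omega f)_a=\partial\big(\sqrt a\,f_{a-1}+\sqrt{a+1}\,f_{a+1}\big)-\gamma_af_a .$$
Here $f_{-1}=f_{m+1}=0$, $\gamma_0=0$, and $\gamma_a=2^{a+1-m}$ for $a\ge1$. The first term is skew-symmetric, so $e^{\sigma\Omega}$ is a contraction for $\sigma\ge0$.

On the Fourier mode $k\ne0$, put $\omega=|\sin(2\pi k/R)|$. Since $R$ is odd, $\omega\ge2/R$ and $\sum_{k\ne0}\omega^{-1}=O(R\log R)$. We claim that every $f$ in this mode satisfies
$$\int_0^\infty|e^{\sigma\Omega}f|^2\,d\sigma\le\frac{16m^2}{\omega}|f|^2.\tag{6}$$
Substituting $f_a=(\pm\mathrm i)^ag_a$ gives the real system
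$$\dot g_a=\omega\big(\sqrt a\,g_{a-1}-\sqrt{a+1}\,g_{a+1}\big)-\gamma_ag_a .$$
It suffices to treat real data with $|g(0)|=1$. Then $|g|\le1$ and $\int\sum_a\gamma_ag_a^2\le\frac12$.

Let $b$ be the least index with $\gamma_b\ge\omega$. We have $1\le b\le m-1$, $\gamma_b\le2\omega$, and $\omega\int\sum_{a\ge b}g_a^2\le\frac12$. The function $\Phi=\sum_{a<b}\sqrt{a+1}\,g_ag_{a+1}$ satisfies $|\Phi|\le\sqrt m$ and
$$\dot\Phi=\omega\Big(\sum_{a<b}g_a^2-bg_b^2-\sqrt{b(b+1)}\,g_{b-1}g_{b+1}\Big)-\sum_{a<b}\sqrt{a+1}\,(\gamma_a+\gamma_{a+1})g_ag_{a+1}.$$
Integrate over a finite interval starting at $0$, and write $Y=\omega\int|g|^2$. Cauchy–Schwarz gives
$$Y\le\tfrac12+2\sqrt m+\tfrac m2+m\sqrt{Y/2}+2\sqrt{mY}\le3m+3m\sqrt Y .$$
Hence $Y\le16m^2$, proving (6). Since the norm is non-increasing, non-constant modes contract by a factor of at least $2$ in time $32m^2R$.

Let $\Pi$ be the Taylor polynomial of $e^\Omega$ of degree $m^2$. It has range $m^2$ on the ring and fixes the state $f_0\equiv z$, $f_1=\dots=f_m=0$. Since $\Omega$ has norm at most $2\sqrt m+2$, the difference $\Pi-e^\Omega$ has norm at most $2^{-m^2}$. Thus, for $\sigma\le4^m$, the power $\Pi^\sigma$ is within $8^{-m}$ of $e^{\sigma\Omega}$.

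*Stages.* Let $H$ be least with $3^H\ge4K\ell$. For $0\le h\le H$, stage $h$ uses the ring of size $R=3^h$ and begins at time $\tau_h=m^4(3^h-1)/2$. The last stage ends at time $K\tau_H\le4^m$. Start with $f_0=z$ and all other fields zero. At a change of stage, copy the fields at $i$ to $3i,3i+1,3i+2$. At every other step, apply $\Pi$. Each entry at each time is a new number with its own noise. Without noise, $f_0\equiv z$ and the other fields stay zero.

*Variance.* Consider the noise created in one stage, which has $O(m^4R)$ steps. By Parseval's identity and (6), its ring-averaged variance during this stage is at most
$$\frac{Cm}{R}\Big(m^4R+\sum_{k\ne0}\frac{m^2}{\omega}\Big)=m^{O(1)}.$$
Changes of stage preserve mean squares. All later applications of $\Pi$ together multiply norms by at most $2$. So this bound persists.

To get a pointwise bound in stage $h$, split the noise by its origin. The part from stages $h-1$ and $h$ has a law invariant under rotation by three positions. Its variance at any position is thus at most three times the ring average. The earlier part has passed through stage $h-1$, which contracts non-constant modes by a factor of at least $2^m$. It is therefore a field constant around the ring, plus a remainder of averaged variance $4^{-m}m^{O(1)}$. The ring has fewer than $2^m$ positions, so (b) follows.

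*Placement.* Let $\beta:\mathbb R/\mathbb Z\to\mathcal I$ traverse $\mathcal I$ and return at constant speed. Place the entries for position $i$ at time $\tau$ of stage $h$ in row $y_0+\lfloor\ell\tau/\tau_H\rfloor$, in the column nearest to
$$x_0+\min(1,\tau/\tau_H)\big(\beta(i/3^h)-x_0\big).$$
For $h\ge1$, the minimum is comparable to $3^{h-H}$. Consecutive ring positions are therefore separated along the traversal by a distance bounded above and below by constants. Each step moves them by $O(1)$, and each row receives between $1$ and $O(m^4)$ time steps. This gives (a) and the complexity bound. In stage $H$ the spacing is at most $1/2$, which gives (c). ∎

### 4.2 Extension to an Adjacent Rectangle

We now measure the residuals among registers already built, average them at every scale, and use the averages to correct each new register.

**Lemma 4 (Extension).** Let $\mathcal R^-,\mathcal R^+$ be adjacent rectangles of sites sharing a full side, with union $\mathcal R$. Suppose their side lengths are within a factor $16$ of each other, and let $W$ be the length of the shared side. Suppose each $x\in\mathcal R^-$ has a designated register $T_x$. One can add registers in $\mathcal R$, with complexity $m^{O(1)}$, including a designated register $T_x$ at each $x\in\mathcal R^+$. For an affine combination $T^\sharp$ of the designated registers of $\mathcal R^-$, they satisfy:

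(a) $\|T_x-T^\sharp\|_x\le m^{O(1)}$ for all $x\in\mathcal R^+$;

(b) for every random motion $T$ and every site $y$,
$$\|T^\sharp-T\|_y\le C\Big(1+\frac{\operatorname{dist}(y,\mathcal R)}W\Big)\max_{x\in\mathcal R^-}\|T_x-T\|_x;$$

(c) for every added register $v$,
$$\|T_v-T^\sharp\|_{x_v}\le m^{O(1)}\Big(1+\max_{x\in\mathcal R^-}\|T_x-T^\sharp\|_x\Big).$$

*Proof.* If some side is shorter than $8$, take one old designated register as $T^\sharp$ and copy it to each site of $\mathcal R^+$. Otherwise, by symmetry, let
$$\mathcal R^-=[0,W)\times[-H,0),\qquad\mathcal R^+=[0,W)\times[0,H').$$
Let $J$ be largest with $2^J\le\min(W,H)/8$.

*Block residuals.* For $0\le j\le J$, a level-$j$ *block* is a dyadic square of side $2^j$ contained in $\mathcal R$. Let $c_b$ be the center of block $b$, and let $\bar q_b$ be the mean of $T_x(x)$ over its sites. A level-$j$ *edge* is a pair of blocks $e=(b,b+2^jd)$ with $d\in\{e_1,e_2,e_1+e_2\}$. The *height* of a block or edge is its top row. Put
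$$r_e=(d^\perp)^\top(\bar q_{b+2^jd}-\bar q_b).$$
This is unchanged if one motion is subtracted from all $T_x$. For $i<j$ and $\theta=2^{j-i}$, telescoping gives
$$r_e=\theta^{-2}\sum_{a\subset b}\ \sum_{k=0}^{\theta-1}r_{(a+k2^id,\ a+(k+1)2^id)},\tag{7}$$
where $a$ runs over level-$i$ blocks. This formula is also the result of iterating its case $\theta=2$. After equal edges are collected, its coefficients are nonnegative, at most $1/\theta$, and sum to $\theta$. Their squares therefore sum to at most $1$.

*Computation of the residuals.* For each level-$j$ edge $e=(b,b')$ of height $y_e$, create a *source* number in row $y_e+2^j-1$, in the leftmost column of $b$. At level $0$, it computes $r_e$ from the designated registers. At higher levels, it applies (7) with $\theta=2$ to copies at its own site.

Broadcast each source by Lemma 3, with $\ell=2^j$ and a sufficiently large constant $K$, to the columns of $\mathcal R$ within $K2^{j-1}$ of it. Omit everything above $\mathcal R$. Copies for $e$ are then present in those columns from row $y_e+2^{j+1}-1$ through row $y_e+K2^j$, as far as $\mathcal R$ extends. In particular, the copies needed by each source are present.

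Order the new registers by row. Within a row, put the designated registers first, and then the numbers by increasing level. Use the designated registers as carriers. Each site meets $O(1)$ broadcasts per level.

Let $z_e$ be any copy for $e$. Expanding the recursion writes $z_e-r_e$ as a sum of contributions, one from $e$ and one from each lower-level edge used in computing it. Each contribution depends only on the source and broadcast noises of that edge, so the contributions are independent. By the triangle inequality, the standard deviation of each is at most $m^{O(1)}$ times its coefficient in (7), with coefficient $1$ for $e$ itself. Summing squares over the levels gives
$$\mathbb E(z_e-r_e)^2\le m^{O(1)}.\tag{8}$$

*Comparison of blocks.* If $b$ has a right neighbor $b'$, define $T^b\in\mathcal T$ by
$$T^b(c_b)=\bar q_b,\qquad e_1^\top T^b(c_{b'})=e_1^\top\bar q_{b'}.$$
This is an affine combination of designated registers.

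Let $\mathcal A$ be a rectangular array of level-$j$ blocks, with at least two and at most a constant number of rows and columns. Suppose blocks $b,B$, each of level $j$ or $j+1$, lie in $\mathcal A$ together with their right neighbors. We claim that
$$T^B-T^b=\sum_{e\text{ in }\mathcal A}r_e\Theta_e,\tag{9}$$
with fixed motions $\Theta_e$ satisfying $|\Theta_e|_x=O(1)$ for $x$ within $O(2^j)$ of $\mathcal A$.

Indeed, the left side is linear in the means $\bar q_a$ of the blocks of $\mathcal A$. Suppose all $r_e$ vanish. The edges triangulate the array of centers, so passing from triangle to triangle shows that $\bar q_a=T(c_a)$ for a single motion $T$. Then $T^B=T^b=T$. The left side is therefore a linear function of the $r_e$. Up to translation and dilation by $2^j$, only finitely many configurations occur. Hence the $\Theta_e$ can be chosen bounded on $\mathcal A$, with scale coefficient $O(2^{-j})$. This proves the claim.

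*New registers.* Let $b_{J+1}$ denote the lowest, leftmost level-$J$ block, and put $T^\sharp=T^{b_{J+1}}$. This block has height below $-6\cdot2^J$. Property (b) follows directly from the definition of $T^b$.

Fix $x=(x_1,x_2)\in\mathcal R^+$. For $0\le j\le J$, choose a level-$j$ block $b_j$ that has a right neighbor, lies horizontally within $3\cdot2^j$ of $x$, and has height in
$$(x_2-3\cdot2^j,\ x_2-2\cdot2^j].$$
Let $\mathcal A_j$ be the smallest array of level-$j$ blocks containing $b_j$, $b_{j+1}$ and their right neighbors. It satisfies the conditions for (9) and lies within $O(2^j)$ of $x$. Its edges have height at most $x_2-2^{j+1}$. So, for large $K$, each has a copy $z_e$ at the site $x-e_2$.

Summing (9) gives $T^\sharp=T^{b_0}+\sum_j\sum_{e\text{ in }\mathcal A_j}r_e\Theta_e$. We define the new register by
$$T_x=T^{b_0}+\sum_{j=0}^J\ \sum_{e\text{ in }\mathcal A_j}z_e\Theta_e+\xi_x .$$
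This is an admissible rule, and it reads only nearby registers in lower rows. Now
$$T_x-T^\sharp=\sum_j\sum_{e\text{ in }\mathcal A_j}(z_e-r_e)\Theta_e+\xi_x .$$
There are $O(m)$ terms, so (8) gives (a). Finally,
$$(\mathbb Er_e^2)^{1/2}\le4\max_{x\in\mathcal R}\|T_x-T^\sharp\|_x .$$
Together with (a), (5), (8) and Lemma 3(b), this gives (c). ∎

### 4.3 Assignment Design

**Theorem 2.** There is an absolute constant $\kappa$ with the following property. Under Assumption 1, for all $n\ge n_0(\rho,\lambda)$, there is a reference assignment such that $\sin\nu_i\ge c(\rho,\lambda)$ for every follower and
$$M(\hat{\mathcal G})\le(\log n)^\kappa .$$

*Proof.* By Theorem 1, it suffices to solve Subproblem 1. After a reflection, the first coordinate $x_0$ of the root is less than $N/2$. Choose $S$ with $2^S\le N/4<2^{S+1}$. Define
$$\mathcal I_k=[x_0+2^k-1,\ x_0+2^{k+1}-1)\quad(0\le k<S),$$
$$\mathcal I_S=[x_0+2^S-1,\ N),\qquad\mathcal I_{S+1}=[0,\ x_0+2^S-1).$$
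Define $\mathcal J_k$ in the same way for the second coordinate. Let $\mathcal R_0,\mathcal R_1,\dots$ be the sequence
$$\mathcal I_0\times\mathcal J_0,\ \ \mathcal I_1\times\mathcal J_0,\ \ \mathcal I_1\times\mathcal J_1,\ \dots,\ \mathcal I_S\times\mathcal J_S,$$
followed by
$$\mathcal I_{S+1}\times\mathcal J_S,\ \ \mathcal I_{S+1}\times\mathcal J_{S+1},\ \ \mathcal I_S\times\mathcal J_{S+1}.$$
The first rectangle is the root site, and the last four cover the grid. Consecutive rectangles satisfy the conditions of Lemma 4. Apply that lemma at each of the $O(m)$ steps, creating new registers even at sites visited before. The total complexity is $m^{O(1)}$.

Let $T^{(0)}$ be the root value, and let $T^{(i)}$ be the motion $T^\sharp$ of the step creating $\mathcal R_i$. By (a), every designated register of $\mathcal R_i$ is within $m^{O(1)}$ of $T^{(i)}$. This bound does not depend on the errors of earlier steps.

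All of $\mathcal R_0,\dots,\mathcal R_i$ lie within distance $O(W)$ of $\mathcal R_{i-1}$, where $W$ is the shared side length at step $i$. Hence (b), with $T=T^{(i-1)}$, gives
$$\|T^{(i)}-T^{(i-1)}\|_y\le m^{O(1)}\qquad(y\in\mathcal R_0\cup\dots\cup\mathcal R_i).$$
By (c), every register added at step $i$ is then within $m^{O(1)}$ of $T^{(i)}$. Let $T_*$ be the last $T^{(i)}$. Summing over the remaining steps gives $\|T_v-T_*\|_{x_v}\le m^{O(1)}$ for every $v$. This proves (3). ∎

## 5 Results & Discussions

We consider three consequences, all under Assumption 1 with $n$ large. In the first two, the assignment is that of Theorem 2, $M=(\log n)^\kappa$, and the leaders are held at their nominal positions.

*Case (i): Erroneous bearings.* Let the bearing of each reference link $e$ be rotated by an angle $\varepsilon_e$. Place each follower at the intersection of the two resulting lines through its already placed references, and call its position $\hat p_i$. This is the position to which the bearing-guided target of [1] leads it. To first order, the displacement solves $r_{ij}(q)=|p_j-p_i|\,\varepsilon_{ij}$.

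**Corollary 1.** (a) In the linearized model, if the $\varepsilon_e$ are independent and centered with variance at most $\sigma^2$, then every agent satisfies
$$\mathbb E|q_i-T^q(p_i)|^2\le2\lambda^2M\sigma^2 .$$

(b) In the exact model, if $|\varepsilon|\le c/\sqrt M$ for a sufficiently small $c$, then some $T\in\mathcal T$ satisfies
$$\max_i|\hat p_i-p_i-T(p_i)|\le C\sqrt M\,|\varepsilon| .$$

*Proof.* The $2n-4$ reference residuals determine $q$ through an invertible block triangular system. By (1), the map from these residuals to $q_i-T^q(p_i)\in\mathbb R^2$ has operator norm at most $\sqrt M$. Its squared Hilbert–Schmidt norm is at most $2M$, which gives (a).

For (b), the angle margin ensures that all intersections exist. Put $q=\hat p-p$, $T=T^q$ and $\Delta=\max_i|q_i-T(p_i)|$. Since $q_1=q_2=0$, the scale coefficient of $T$ satisfies $|t|\le2\Delta$. On each reference link,
$$r_{ij}(q)=\tan\varepsilon_{ij}\,\big(|p_j-p_i|+g_{ij}^\top(q_j-q_i)\big).$$
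Hence $\Delta\le\sqrt{ME(q)}\le C\sqrt M\,|\varepsilon|(1+\Delta)$. The last term is absorbed when $c$ is small. ∎

*Case (ii): The whole spectrum.* Let $\mathcal B_{ff}$ and $\hat{\mathcal B}_{ff}$ be the follower blocks of the bearing Laplacians of $\mathcal G$ and $\hat{\mathcal G}$.

**Corollary 2.** For every $1\le k\le2n-4$,
$$\frac cM\,\mu_k(\mathcal B_{ff})\le\mu_k(\hat{\mathcal B}_{ff})\le\mu_k(\mathcal B_{ff}).$$

*Proof.* The right inequality holds because $\hat{\mathcal G}\subseteq\mathcal G$. Let $Z$ map the reference residuals to the follower displacements, so that $\hat{\mathcal B}_{ff}^{-1}=ZZ^\top$. Write
$$q_i=t(p_i-p_1)+\big(q_i-T^q(p_i)+T^q(p_1)\big).$$
By (1), both $|t|$ and the norm of the second term are at most $2\sqrt{ME(q)}$. Thus $Z$ is the sum of a rank-one map of norm at most $Cn\sqrt M$ and a map of squared Hilbert–Schmidt norm at most $8Mn$. It follows that
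$$\mu_1(\hat{\mathcal B}_{ff})\ge\frac c{Mn^2},\qquad\mu_k(\hat{\mathcal B}_{ff})\ge\frac{k-1}{8Mn}\quad(k\ge2).$$

For $\mathcal G$, take $q_i=p_i-p_1$ on the followers and zero on the leaders. Only links at leader $2$ have nonzero residual, and $|q|^2\ge cn^2$. Hence $\mu_1(\mathcal B_{ff})\le C/n^2$.

It remains to show $\mu_k(\mathcal B_{ff})\le Ck/n$. For $k\ge cn$, this follows from the bounded degrees. Otherwise, choose $k$ squares of side comparable to $L/\sqrt k$ that avoid the leaders and are more than $\lambda$ apart. On each, take $e_1$ times a tent function of height $1$. These displacements are orthogonal for both quadratic forms. Each has energy $O(1)$ and squared norm at least $cn/k$. The min–max principle finishes the proof. ∎

*Case (iii): Lower bounds.* Some logarithmic factor is necessary, and assignments built from triangles are polynomially worse.

**Proposition 1.** (a) Every subgraph $\mathcal H\subseteq\mathcal G$ has $M(\mathcal H)\ge c\log n$.

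(b) If the two references of every follower are linked to each other in $\hat{\mathcal G}$, then $M(\hat{\mathcal G})\ge cn^{3/2}$.

*Proof.* Residuals vanish on motions. So for any two agents, linked or not, (1) implies
$$r_{ij}(q)^2\le4M(\mathcal H)\,q^\top\mathcal B_{\mathcal H}\,q.\tag{10}$$

For (a), choose $i,j$ at distance at least $L/2$, and put
$$q_k=\Big(1-\frac{\log\max(1,|p_k-p_i|)}{\log(L/2)}\Big)_+\,g_{ij}^\perp .$$
Then $|r_{ij}(q)|=1$. Summing over dyadic annuli bounds the energy by $C/\log L$. Apply (10).

For (b), each follower forms a triangle with its references. The incidence graph of these triangles and the links is a tree, and the nodes containing a given agent form a subtree. Choose three agents near three corners of $Q$, and a triangle containing each. The median of these three tree nodes is at distance at least $cL$ from the line through two of the agents, say $i$ and $j$.

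The tree path between their triangles passes through the median in steps of bounded length. It therefore contains a set $\mathcal P$ of at least $cL$ links lying on one side of that line, at distance at least $cL$ from it.

For $e=\{u,w\}\in\mathcal P$, let $V_e$ be the agents other than $u,w$ in the branch at $e$ containing $j$. Then $j\in V_e$ and $i\notin V_e$. Put $q^e_v=p_v-p_u$ on $V_e$ and $q^e_v=0$ elsewhere. Only links at $w$ have nonzero residual, and these residuals are $O(1)$. Since degrees are bounded, $q=\sum_{e\in\mathcal P}q^e$ has $E(q)\le C|\mathcal P|$. The numbers $r_{ij}(q^e)=(g_{ij}^\perp)^\top(p_j-p_u)$ have one sign and magnitude at least $cL$. By (10),
$$M(\hat{\mathcal G})\ge cL^2|\mathcal P|\ge cn^{3/2}.\qquad∎$$

**Remark 2.** Rotating every $q_i$ by $\pi/2$ turns residuals into linearized changes of length, and motions into infinitesimal rigid motions. By (10), the graph of Theorem 2 is thus also a statically determinate truss whose compliance between any two joints is at most $4(\log n)^\kappa$, when all bars have unit stiffness.

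*Comparison with existing works.* The bound for sequential lateration in [4] has a constant exponential in the number of rounds. The authors note that accumulation is avoided when all nodes use the same landmarks, which needs unbounded range in our setting. The rigidity margin in [5] is bounded through a weighted sum over directed reference paths, and this bound can be exponentially small in the depth. Those results cover arbitrary orderings, whereas we choose one. A bound on the smallest eigenvalue alone would not give the pointwise estimate (1) with polylogarithmic $M$.

Spectral sparsification [8] approximates the whole quadratic form, which is stronger than the eigenvalue comparison in Corollary 2. However, it uses weights, needs a constant factor more links than the rank for a constant-factor approximation, and provides no ordering. The closest work to Lemma 3 is [7], where nearest-neighbor averaging in a quadrant leaves error variance of order $\sqrt t$ at depth $t$. We use signed weights and polylogarithmically many numbers per site.

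Several ingredients have precedents. The function $\Phi$ is the usual cross term of hypocoercivity [9]. Planar trusses are used to encode linear systems in [10], and multiscale block estimates are used for synchronization on grids in [11].

## 6 Conclusion

For large, dense formations in a square, two suitably chosen short-range references per follower keep the error amplification polylogarithmic, modulo translation and scaling. The result concerns static accuracy and says nothing about the transients of a tracking controller. The assignment is computed centrally from the nominal positions, and the constants $C_0$, $n_0$ and $\kappa$ are large and not optimized. It remains open whether the lower bound of order $\log n$ can be attained, and whether a local selection rule can achieve polylogarithmic amplification.
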